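# Minimax estimation of residual variance by local estimators of arbitrary order

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Seifert, Gasser & Wolf (1993) proved that, for smoothness order $p$, the estimator of Gasser, Sroka & Jennen-Steinmetz (1986) is minimax among equally weighted difference-based estimators of order $m\le p$. We remove both restrictions and admit all sums of measurable functions of $m+1$ consecutive observations. For normal errors and polynomial regression functions we find the exact minimax risk in this class, and an estimator attaining it, for every sample size, every design and every $m\ge p$. Over a Sobolev class the same estimator is minimax up to an explicit factor, which for fixed $m$ tends to one as the largest spacing tends to zero. For normal errors, fixed $m$ and certain rough classes, a rescaled estimator of Gasser et al. is asymptotically minimax among all these competitors, uniformly in the design. For equidistant designs we determine the asymptotic transition between the smooth and the rough case.

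*Some key words:* Divided differences; Hermite expansion; Irregular design; Minimax risk; Nonparametric regression; Residual variance.

## 1. INTRODUCTION

The residual variance of a nonparametric regression is often estimated by comparing each observation with a few neighbours. This raises the question of how much can be achieved with a given number of neighbours. Let $y=r+\varepsilon$, where $r=(r(x_1),\ldots,r(x_n))'$, $x_1<\ldots<x_n$, and the errors are independent with mean zero and variance $\sigma^2$. Except in § 4·2 they are normal.

Theorem 2 of Seifert et al. (1993) states that the estimator of Gasser et al. (1986), called GSJ below, is minimax over ellipsoids of smoothness order $p$. Its competitors are sums of squared differences of order $m\le p$, all with the same weight, and none of them has bounded risk. Seifert et al. describe both restrictions as heuristic, and leave the finite sample choice of differences open.

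For $m>p$, Hall, Kay & Titterington (1990) minimized the asymptotic variance of a fixed difference sequence when $p=1$. For equidistant designs Seifert et al. treated $(m,p)=(3,2)$, and Dai, Tong & Tong (2022) treated general $(m,p)$; see also Dette, Munk & Wagner (1998). Buckley, Eagleson & Silverman (1988) found the minimax nonnegative quadratic estimator with no bound on the order, and Hao, Niu & Xiao (2021) studied minimax quadratic estimation in change-point models. All these comparisons are between quadratic forms. Without a bound on the order, full asymptotic efficiency is possible (Hall & Marron, 1990; Tong, Ma & Wang, 2013). Rates of convergence among all estimators are studied by Wang et al. (2008), Shen et al. (2020) and Aronow & Lopatto (2026). These results do not give the best risk at a given order.

Here the order and the design are arbitrary, and the competitors need not be quadratic, unbiased or equivariant. In § 2 we obtain the minimax risk, exactly for polynomials and up to an explicit factor for smooth functions, and we show that GSJ is asymptotically optimal for certain rough classes. The influence of the design is studied in § 3, and § 4 contains extensions.

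## 2. LOCAL ESTIMATORS

### 2·1. *Finite sample risk*

Let $1\le p\le m<n$ and $N=n-p$. Let $F$ be the $n\times p$ matrix with rows $(1,x_i,\ldots,x_i^{p-1})$, and let $\mathcal P$ be its range. Let $D$ be the $N\times n$ matrix whose $i$th row is the $p$th divided difference on $x_i,\ldots,x_{i+p}$, scaled to length one. Its kernel is $\mathcal P$, and the GSJ-estimator is $\|Dy\|^2/N$.

Put $\rho=r/\sigma$. The smoothness classes of Seifert et al. are
$$
\mathcal E(c,\Omega)=\{\rho:\rho'\Omega\rho\le c\},\qquad
\mathcal S(c)=\Big\{\rho:\int_{x_1}^{x_n}\{\rho^{(p)}(x)\}^2dx\le c\Big\}.
$$
In the first, $\Omega=D'R'RD$ with $R$ nonsingular. In the second, $\rho^{(p-1)}$ is absolutely continuous, and a function is identified with its values on the design. For $c=0$ both classes equal $\mathcal P$.

*Definition* 1. An estimator is local of order $m$ if it has the form
$$
\delta(y)=\sum_{i=1}^{n-m}g_i(y_i,\ldots,y_{i+m}), \tag{1}
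$$
where the $g_i$ are real Borel functions, which may depend on the design and on the smoothness class.

Every difference-based estimator of order at most $m$ is local, whatever its weights. So are sums of truncated squared differences and averages of robust scale estimates from moving windows. For $m=n-1$ every estimator is local.

The risk of $\delta$ is $E(\delta/\sigma^2-1)^2$. We write $M_m(\mathcal C)$ for the infimum, over all estimators (1), of the maximum risk over $\sigma>0$ and $\rho\in\mathcal C$. For symmetric matrices put $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|A\|^2=\operatorname{tr}(A^2)$. The risk of $y'Ay$ is
$$
(\operatorname{tr}A-1+\rho'A\rho)^2+2\|A\|^2+4\|A\rho\|^2. \tag{2}
$$

### 2·2. *A new estimator*

Let $\mathcal L_m$ be the space of symmetric $n\times n$ matrices $A$ with $AF=0$ and $a_{ij}=0$ for $|i-j|>m$.

LEMMA 1. *The space $\mathcal L_m$ consists of the matrices $D'BD$ with $B$ symmetric and $b_{ij}=0$ for $|i-j|>m-p$.*

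*Proof.* These matrices clearly belong to $\mathcal L_m$. Conversely, a symmetric $A$ with $AF=0$ equals $D'BD$ for a symmetric $B$. If $B\ne0$, let $k$ be the largest integer for which some $b_{i,i+k}\neq0$. Then
$$
a_{i,i+k+p}=D_{ii}\,b_{i,i+k}\,D_{i+k,i+k+p}\ne0,
$$
so that $k+p\le m$. □

*Definition* 2. Let $Z$ be the orthogonal projection of the identity matrix on $\mathcal L_m$, and put
$$
\nu=\operatorname{tr}Z=\|Z\|^2,\qquad \hat\sigma^2_m=\frac{y'Zy}{\nu+2}.
$$

Since $D'D\in\mathcal L_m$ has positive trace, $\nu>0$. With $G=DD'$, Lemma 1 gives $Z=D'BD$, where the band matrix $B$ is the unique solution of the sparse linear system
$$
(GBG)_{ij}=G_{ij}\qquad(|i-j|\le m-p). \tag{3}
$$
Projections of this kind are standard in quadratic estimation (Rao & Kleffe, 1988). What has to be shown is that no other estimator of the form (1) does better.

For $m=p$ the matrix $B$ is diagonal. For example, if $n=10$, $m=p=2$ and the design is equidistant, then $\nu=4{\cdot}52$ and the diagonal of $B/\nu$ begins with $0{\cdot}182$, $0{\cdot}080$, $0{\cdot}129$, $0{\cdot}109$. These are the weights found by Seifert et al. (1993, § 4·3). We do not claim that $Z$ is always nonnegative definite; replacing a negative estimate by zero can only reduce the risk.

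### 2·3. *Reduction to quadratic forms*

The next lemma associates a matrix in $\mathcal L_m$ with every local estimator of bounded risk. It combines the integration by parts behind the van Trees inequality (Gill & Levit, 1995) with the vanishing of interactions in an orthogonal expansion, as in Efron & Stein (1981). The use of information inequalities to prove minimaxity goes back to Hodges & Lehmann (1951).

LEMMA 2. *Let $\delta$ be local of order $m$, with risk at most $M<\infty$ on $\mathcal C=\mathcal E(c,\Omega)$ or $\mathcal S(c)$. Then there is an $A\in\mathcal L_m$ such that*
$$
(\operatorname{tr}A-1)^2+2\|A\|^2\le M \tag{4}
$$
*and, for every $\rho\in\mathcal C$ with $\max_i|\rho_i|\le\zeta\le1$,*
$$
(\operatorname{tr}A-1+\rho'A\rho)^2+2\|A\|^2\le M\{1+C_m(\zeta+n^{1/2}\zeta^4)\}^2. \tag{5}
$$
*The constant $C_m$ depends only on $m$.*

*Proof.* Let $\beta\sim N(0,\tau^2I_p)$, $t\sim N(0,\omega^2)$ and $z\sim N(0,I_n)$ be independent, and put
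$$
y=F\beta+e^{t/2}z,\qquad U=e^{-t}\delta(y)-1,\qquad u(z)=E(U\mid z).
$$
The class $\mathcal C$ contains zero and is invariant under addition of elements of $\mathcal P$. Hence $E(U^2)\le M$ and, by Jensen's inequality,
$$
E\{u(\rho+z)^2\}\le M\qquad(\rho\in\mathcal C). \tag{6}
$$
Let $H_\alpha$, for $\alpha\in\{0,1,\ldots\}^n$, be the orthonormal product Hermite polynomials. Put
$$
u_\alpha=E\{u(z)H_\alpha(z)\},\qquad A=\tfrac12E\{u(z)(zz'-I)\}.
$$
The part of $u$ of degree two is $z'Az-\operatorname{tr}A$, and $\sum_{|\alpha|=2}u_\alpha^2=2\|A\|^2$.

Call $\alpha$ local if its support lies within $m+1$ consecutive indices. Otherwise its support contains some $i,j$ with $|i-j|>m$. Let $U^i$, $U^j$ and $U^{ij}$ arise from $U$ on replacing $z_i$, $z_j$ or both by independent copies. No term of (1) involves both coordinates, so $U=U^i+U^j-U^{ij}$. Each variable on the right is square integrable and orthogonal to $H_\alpha(z)$. Thus
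$$
u_\alpha=0\quad\text{unless $\alpha$ is local}. \tag{7}
$$

The joint density of $(y,\beta,t)$ is
$$
\pi\propto\exp\Big(-\frac{nt}2-\frac{\|z\|^2}2-\frac{\|\beta\|^2}{2\tau^2}-\frac{t^2}{2\omega^2}\Big),\qquad z=e^{-t/2}(y-F\beta).
$$
The derivative of $z\pi$ with respect to $\beta$ integrates to zero over $\beta$. This gives
$$
E\{(zz'-I)F-\tau^{-2}e^{t/2}z\beta'\mid y,t\}=0.
$$
As $U$ is a function of $(y,t)$, we get $2AF=\tau^{-2}E(Ue^{t/2}z\beta')$. Every entry of $2AF$ is therefore at most $M^{1/2}e^{\omega^2/4}/\tau$ in modulus.

Similarly, the derivative of $e^{-t}\pi$ with respect to $t$ integrates to zero over $t$. Hence $E(e^{-t}Y\mid y,\beta)=0$, where
$$
Y=\tfrac12(\|z\|^2-n)-t/\omega^2-1.
$$
The variable $\delta(y)e^{-t}Y=(U+1)Y$ is integrable, and so has mean zero. Consequently
$$
|\operatorname{tr}A-1-u_0|=\omega^{-2}|E(Ut)|\le M^{1/2}/\omega.
$$

Now define
$$
\mu(\rho)=E\{u(\rho+z)\}=E\{u(z)e^{\rho'z-\|\rho\|^2/2}\}=\sum_\alpha u_\alpha\rho^\alpha/(\alpha!)^{1/2}.
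$$
Let $A(\rho)$ be half the Hessian of $\mu$, so that $A(\rho)=\frac12E\{u(\rho+z)(zz'-I)\}$ and $A(0)=A$. By (6) and Bessel's inequality,
$$
\mu(\rho)^2+2\|A(\rho)\|^2\le M\qquad(\rho\in\mathcal C). \tag{8}
$$

Take $\omega=k$ and $\tau=\exp(k^2)$, and let $k\to\infty$. Along a subsequence, $u$ converges weakly in the space $L^2$ of the standard normal law. From now on $u$ denotes the limit. The quantities $u_\alpha$, $\mu(\rho)$ and $A(\rho)$ are continuous linear functionals of $u$. Therefore (7), (8) and $\sum u_\alpha^2\le M$ persist, and now $AF=0$ and $u_0=\operatorname{tr}A-1$. By (7), $A\in\mathcal L_m$, and (8) at $\rho=0$ is (4).

To prove (5), use (7), the Cauchy–Schwarz inequality and the multinomial theorem to get
$$
\big[\tfrac12\{\mu(\rho)+\mu(-\rho)\}-u_0-\rho'A\rho\big]^2
\le Mn\sum_{k\ge4}\frac{\{(m+1)\zeta^2\}^k}{k!}\le e^{m+1}Mn\zeta^8. \tag{9}
$$
Next write $\alpha=\gamma+e_i+e_j$, where $e_i$ is the $i$th unit vector. Then
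$$
2\{A(\rho)-A\}_{ij}=\sum_{\gamma\ne0}u_\alpha\Big(\frac{\alpha!}{\gamma!}\Big)^{1/2}\frac{\rho^\gamma}{(\gamma!)^{1/2}}.
$$
Only those $\gamma$ supported in $[i-m,i+m]$ contribute, and $\alpha!/\gamma!\le(|\gamma|+2)^2$. Each local $\alpha$ occurs for at most $(m+1)^2$ pairs $(i,j)$. Hence
$$
4\|A(\pm\rho)-A\|^2\le(m+1)^2M\zeta^2\sum_{k\ge1}\frac{(k+2)^2(2m+1)^k}{k!}. \tag{10}
$$
By convexity, (8) also holds for the averages of $\mu(\pm\rho)$ and of $A(\pm\rho)$. The triangle inequality, with (9) and (10), now gives (5). □

### 2·4. *The minimax property*

THEOREM 1. *Let the errors be normal, and let the design and $1\le p\le m<n$ be arbitrary.*

(i) *For polynomial regression functions,*
$$
M_m(\mathcal P)=\frac2{\nu+2},
$$
*and $\hat\sigma_m^2$ attains this value. Up to null sets, it is the only minimax local estimator satisfying $\delta(ay+F\beta)=a^2\delta(y)$ for all $a>0$ and all $\beta$.*

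(ii) *For $\mathcal C=\mathcal E(c,\Omega)$ put $\eta=c/\lambda$, where $\lambda$ is the least positive eigenvalue of $\Omega$. For $\mathcal C=\mathcal S(c)$ put $\eta=2mch^{2p-1}$, where $h=\max_i(x_{i+m}-x_i)$. In both cases*
$$
\frac2{\nu+2}\le M_m(\mathcal C)\le\sup_{\rho\in\mathcal C}E(\hat\sigma^2_m/\sigma^2-1)^2\le\frac2{\nu+2}\Big(1+3\eta+\frac{\eta^2}2\Big).
$$

*Proof.* Let $\delta$ have maximum risk $M<\infty$ on $\mathcal P$, and take $A$ from Lemma 2. Put $a=\operatorname{tr}A=\langle A,Z\rangle$. Then $a^2\le\nu\|A\|^2$, so that
$$
M\ge(a-1)^2+2\|A\|^2\ge(a-1)^2+2a^2/\nu\ge2/(\nu+2).
$$
The last two inequalities are both equalities only for $A=Z/(\nu+2)$. By (2), $\hat\sigma^2_m$ has constant risk $2/(\nu+2)$ on $\mathcal P$.

If $\delta$ has the stated equivariance, then $u=\delta-1$ in the proof of Lemma 2. If it is also minimax, the Hermite coefficients of degrees zero and two exhaust the bound $\sum u_\alpha^2\le M$. All others vanish, and $\delta(z)=z'Zz/(\nu+2)$ almost everywhere. This proves (i), and also the lower bound in (ii), because $\mathcal P\subset\mathcal C$.

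For the upper bound we show that
$$
\|A\rho\|^2\le\eta\|A\|^2,\qquad|\rho'A\rho|\le\eta\|A\|\qquad(A\in\mathcal L_m,\ \rho\in\mathcal C). \tag{11}
$$
For the ellipsoid we may take $\rho$ orthogonal to $\mathcal P$. Then $\|\rho\|^2\le\eta$, and (11) follows.

For $\mathcal S(c)$, subtract from $\rho$ its Taylor polynomial of degree $p-1$ at $x_i$. This leaves $(A\rho)_i$ unchanged. The remainder vanishes at $x_i$, and its square is at most $ch^{2p-1}$ at each $x_j$ with $|j-i|\le m$. The first inequality in (11) follows by the Cauchy–Schwarz inequality.

For the second, let $k_s$ be the vector with entries $(x_i-s)_+^{p-1}/(p-1)!$, read as the indicator of $x_i>s$ when $p=1$. By Taylor's formula,
$$
\rho'A\rho=2\iint_{s<t}k_s'Ak_t\,\rho^{(p)}(s)\rho^{(p)}(t)\,ds\,dt.
$$
Subtracting the polynomial $(x-s)^{p-1}/(p-1)!$ from $k_s$ does not change $k_s'Ak_t$, and it removes the entries with $x_i>s$. Thus, for almost all $s<t$,
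$$
|k_s'Ak_t|\le h^{2p-2}\sum_{x_i<s<t<x_j}|a_{ij}|.
$$
Let $J_{ij}$ be the integral of $(\rho^{(p)})^2$ over $[x_i,x_j]$. With sums over $i<j\le i+m$, we obtain
$$
|\rho'A\rho|\le h^{2p-2}\sum|a_{ij}|\Big(\int_{x_i}^{x_j}|\rho^{(p)}|\Big)^2\le h^{2p-1}\sum|a_{ij}|J_{ij}.
$$
Since $J_{ij}\le c$ and $\sum J_{ij}\le cm(m+1)/2$, we have $\sum J_{ij}^2\le m^2c^2$. This completes the proof of (11).

Finally let $A=Z/(\nu+2)$. By (2) and (11), the risk is at most
$$
\frac2{\nu+2}+(4\eta+\eta^2)\|A\|^2+\frac{4\eta\|A\|}{\nu+2}.
$$
Here $\|A\|^2=\nu/(\nu+2)^2$, which is at most $1/(\nu+2)$ and at most $1/4$. The bound follows. □

The estimator depends on neither $c$ nor $R$. For fixed $m$ and $c$, it is asymptotically minimax over $\mathcal S(c)$ along every sequence of designs whose largest spacing tends to zero, however irregular they are. For equidistant points in $[0,1]$ its maximum risk is within a factor $1+O(n^{1-2p})$ of the minimax risk.

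For $m=n-1$ we have $\nu=N$, and (i) is the classical result for the normal linear model. The improved estimator of Stein (1964) shows that uniqueness then fails without equivariance.

### 2·5. *The GSJ-estimator for rough functions*

Now take $\Omega=D'D$ and $c=bN^{1/2}$. On this class the relative bias $\|D\rho\|^2/N$ of the GSJ-estimator ranges up to $bN^{-1/2}$, and so is comparable with its standard deviation.

Put $v=\|D'D\|^2/N$. Rows of $D$ whose indices agree modulo $p+1$ are orthonormal, so the eigenvalues of $D'D$ lie in $[0,p+1]$. Since $DD'$ has unit diagonal, it follows that $1\le v\le p+1$.

THEOREM 2. *Let the errors be normal. Fix $m\ge p$ and $b\ge(8p)^{1/2}$, and put $c=bN^{1/2}$. Then, as $n\to\infty$,*
$$
N\,M_m\{\mathcal E(c,D'D)\}=2v+b^2/4+o(1),
$$
*uniformly over all designs. The rescaled GSJ-estimator $\|Dy\|^2/(N+c/2)$ attains this value.*

*Proof.* By (2), the risk of the rescaled estimator is at most
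$$
\{c^2/4+2vN+4(p+1)c\}/N^2,
$$
which gives the upper bound.

For the lower bound it suffices to consider local estimators with maximum risk $M\le(2p+3+b^2/4)/N$. Take $A$ from Lemma 2, and put $a=\langle A,D'D\rangle$. By (4), $\operatorname{tr}A=1+o(1)$ and $a^2\le vN\|A\|^2=O(1)$. Here and below, the bounds on all remainders depend only on $n$, $m$, $p$ and $b$.

Let $\lambda_k$ and $\chi_k$ be the eigenvalues and orthonormal eigenvectors of $D'D$. With $w=8/b^2\le1/p$ and independent symmetric signs $\xi_k$, define
$$
s_k=(c/N)(1+wv-w\lambda_k),\qquad\rho=\sum_{k=1}^n\xi_ks_k^{1/2}\chi_k.
$$
Then $0\le s_k\le3c/N$. Also $\|D\rho\|^2=\sum\lambda_ks_k=c$, so $\rho$ always lies in the class. Moreover
$$
E(\rho'A\rho)=(c/N)\{(1+wv)\operatorname{tr}A-wa\},\qquad|\rho'A\rho|\le\|A\|\sum s_k=O(1).
$$

By Hoeffding's inequality, the event $\max_i|\rho_i|\le N^{-1/5}$ fails with probability at most $2n\exp\{-N^{1/10}/(6b)\}$. Conditioning on it therefore changes $E(\rho'A\rho)$ by $o(N^{-1/2})$. On this event (4) and (5) imply
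$$
2\|A\|^2+\tfrac14(\rho'A\rho)^2\le M\{1+o(1)\},
$$
because $\max\{x^2,(x+d)^2\}\ge d^2/4$. Taking conditional expectations and using Jensen's inequality, we find
$$
NM\ge2a^2/v+\tfrac14b^2(1+wv-wa)^2-o(1).
$$
The convex quadratic in $a$ on the right has derivative $4-b^2w/2=0$ at $a=v$. Its minimum is therefore $2v+b^2/4$. □

The quadratic solution of Buckley et al. (1988) already points to a multiple of $\Omega$ when $c$ is large. Theorem 2 shows that, for these classes, nothing is gained to first order from unequal weights, any higher fixed order, indefinite forms or nonquadratic functions $g_i$.

## 3. THE INFLUENCE OF THE DESIGN

### 3·1. *Equidistant design*

For equidistant points all values of $b$ can be treated. Let a bar denote the mean over $[-\pi,\pi]$, and put
$$
\psi(\theta)=(2-2\cos\theta)^p\Big/\binom{2p}p.
$$
For a cosine polynomial $\phi$, let $\phi_+=\max(0,\max\phi)$ and $\phi_-=\max(0,-\min\phi)$. Define
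$$
\Phi_m(b)=\min\big\{2\,\overline{(\psi\phi)^2}+\tfrac14b^2(\phi_++\phi_-)^2\big\}, \tag{12}
$$
where $\phi$ ranges over cosine polynomials of degree at most $m-p$ with $\overline{\psi\phi}=1$. The minimum exists, because the criterion is continuous and coercive.

THEOREM 3. *Let the errors be normal and the design equidistant. If $m\ge p$ are fixed and $c/N^{1/2}\to b\in[0,\infty)$, then*
$$
N\,M_m\{\mathcal E(c,D'D)\}\to\Phi_m(b).
$$

*Proof.* Let $\phi$ attain (12). Let $B$ be the $N\times N$ Toeplitz matrix with symbol $\phi$, and put $K=D'BD$. Apart from a bounded number of bounded entries, $K$ is Toeplitz with symbol $\psi\phi$. Hence $\operatorname{tr}K=N+O(1)$ and $\|K\|^2=N\,\overline{(\psi\phi)^2}+O(1)$. On the class we have $-c\phi_-\le\rho'K\rho\le c\phi_+$ and $\|K\rho\|^2=O(c)$. By (2), the estimator
$$
y'Ky/\{\operatorname{tr}K+\tfrac12c(\phi_+-\phi_-)\}
$$
has maximum risk at most $\{\Phi_m(b)+o(1)\}/N$.

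Conversely, take local estimators whose maximum risks satisfy $NM\to L<\infty$ along a subsequence. Let $A=D'BD$ be given by Lemmas 1 and 2. Then
$$
\sum_{j,k}a_{jk}\cos\{(j-k)\theta\}=\psi(\theta)\phi_n(\theta),\qquad\phi_n(\theta)=\sum_{j,k}b_{jk}\cos\{(j-k)\theta\}.
$$
Here $\phi_n$ has degree at most $m-p$, and $\overline{\psi\phi_n}=\operatorname{tr}A$. Applying the Cauchy–Schwarz inequality on each diagonal gives $\overline{(\psi\phi_n)^2}\le n\|A\|^2$. By (4) we may pass to a further subsequence along which $\phi_n\to\phi$, with $\overline{\psi\phi}=1$, and $N^{1/2}(\operatorname{tr}A-1)\to d$.

Fix $0<\theta<\pi$. For each of the vectors $(\cos j\theta)_j$ and $(\sin j\theta)_j$, the image under $D$ has squared length at most $\{N\psi(\theta)+C_\theta\}/2$, with $C_\theta$ independent of $n$. Multiply both vectors by $[2c/\{N\psi(\theta)+C_\theta\}]^{1/2}$. They then belong to the class and have entries $O(N^{-1/4})$. The average of their two values of $N^{1/2}\rho'A\rho$ tends to $b\phi(\theta)$. Hence (5) and convexity give
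$$
L\ge2\,\overline{(\psi\phi)^2}+\{d+b\phi(\theta)\}^2.
$$
By (4), this also holds with $\phi(\theta)$ replaced by zero. The supremum of the last term over these choices is at least $b^2(\phi_++\phi_-)^2/4$. Thus $L\ge\Phi_m(b)$. □

To evaluate $\Phi_m(0)$, write $\psi\phi=1+2\sum_{l=1}^mf_l\cos l\theta$. The constraints are $\sum f_l=-\frac12$ and $\sum l^{2s}f_l=0$ for $1\le s<p$. Least squares gives
$$
\Phi_m(0)=2+(V^{-1})_{00},\qquad V_{st}=\sum_{l=1}^ml^{2s+2t}\quad(0\le s,t<p).
$$
This is the variance constant of Dai et al. (2022). It equals $2+1/m$ for $p=1$, as in Hall et al. (1990), and $3$ for $(m,p)=(3,2)$, as in Seifert et al. (1993). By Theorem 3, no local estimator of the same order improves on these constants, and they are the minimax constants whenever $c=o(n^{1/2})$. At the other end, Theorem 2 shows that $\phi=1$ solves (12) when $b^2\ge8p$.

### 3·2. *Other designs*

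By Theorem 1, the effect of the design for smooth functions is expressed by the single number $\nu$.

THEOREM 4. *For every design and all $1\le p\le m<n$,*
$$
\frac n{2m+1}\le n-\nu\le p\Big\lceil\frac n{m+1}\Big\rceil. \tag{13}
$$
*If $p\ge2$, the supremum of $n-\nu$ over all designs is at least $1+(p-1)\lfloor(n-1)/m\rfloor$.*

*Proof.* The number $n-\nu$ is the minimum of $\|I-A\|^2$ over $\mathcal L_m$. Every row of $I-A$ sums to one and has at most $2m+1$ nonzero entries, which gives the left inequality. For the right one, divide the design into $\lceil n/(m+1)\rceil$ blocks of at most $m+1$ consecutive points. Let $I-A$ be the projection on the vectors that are polynomials of degree less than $p$ on each block. Then $A\in\mathcal L_m$, and each block contributes at most $p$ to $\|I-A\|^2$.

For the last statement, cut the indices between $i$ and $i+1$ whenever $i$ is congruent to one of $1,\ldots,p-1$ modulo $m$. This gives $J\ge1+(p-1)\lfloor(n-1)/m\rfloor$ clusters, of sizes $n_1,\ldots,n_J\le m$. Let $k(i)$ be the number of the cluster containing $i$, and put $x_i=k(i)+\epsilon i$ with $\epsilon>0$. If $|i-j|\le m$, then $|k(i)-k(j)|<p$.

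By interpolation, choose successively polynomials $q_1,\ldots,q_J$ of degree less than $p$ such that
$$
q_k(k)=1/(2n_k),\qquad q_k(l)=-q_l(k)\quad\text{for }\max(1,k-p+1)\le l<k.
$$
Put $T_{ij}=q_{k(i)}(x_j)+q_{k(j)}(x_i)$ for $|i-j|\le m$, and $T_{ij}=0$ otherwise. Since $Z\in\mathcal L_m$, we have $\langle Z,T\rangle=0$. Therefore
$$
(\operatorname{tr}T)^2=\langle I-Z,T\rangle^2\le(n-\nu)\|T\|^2.
$$
As $\epsilon\to0$, the matrix $T$ tends to the projection on the vectors that are constant on clusters. Hence $(\operatorname{tr}T)^2/\|T\|^2\to J$. □

For fixed $m\ge p\ge2$, Theorems 1 and 4 give
$$
\frac{2m}{m+1-p}+o(1)\le\sup_{x_1<\ldots<x_n}nM_m(\mathcal P)\le\frac{2(m+1)}{m+1-p}+o(1).
$$
The worst case over designs is thus determined within a factor $1+1/m$.

For $(m,p)=(3,2)$, Seifert et al. report that random designs inflate the asymptotic risk $3/n$ of their estimator by a factor of about $1{\cdot}5$. The maximum risk of $\hat\sigma_3^2$ over a fixed class $\mathcal S(c)$ is at most $\{4+o(1)\}/n$ along every sequence of designs whose largest spacing tends to zero.

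### 3·3. *Conclusions*

With normal errors and a prescribed order, $\hat\sigma^2_m$ is the appropriate choice for smooth functions, and the rescaled GSJ-estimator for the rough classes of Theorem 2. Our finite sample solution is exact only for $c=0$. For $c>0$ we have the bounds of Theorem 1(ii) and the limits of Theorems 2 and 3. The analogue of Theorem 3 for irregular designs with $b^2<8p$ remains open. No optimality is claimed against estimators outside (1).

## 4. SOME GENERALIZATIONS

### 4·1. *Random designs*

Let the design be independent of the errors, with points that are distinct with probability one. The functions $g_i$ may depend measurably on the whole design. The following result complements Theorem 3 of Seifert et al. (1993).

THEOREM 5. *For normal errors and polynomial regression functions of degree less than $p$, the minimax risk among local estimators of order $m\ge p$ is $E\{2/(\nu+2)\}$. It is attained by $\hat\sigma^2_m$.*

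*Proof.* The risk of $\hat\sigma_m^2$ follows by conditioning on the design. Let $\delta$ be local, and let $b_k$ be its Bayes risk, given the design, under the $k$th prior in the proof of Lemma 2. These priors do not depend on the design. The derivation of (4) needs only $E(U^2)\le M$ along a subsequence. Hence the proof of Theorem 1 gives $\liminf b_k\ge2/(\nu+2)$ for every design. The maximum risk of $\delta$ is at least $E(b_k)$ for each $k$, and Fatou's lemma completes the proof. □

### 4·2. *Nonnormal errors*

Suppose that $E(\varepsilon_i^4)=(\kappa+3)\sigma^4$. For $A\in\mathcal L_m$ and polynomial $r$, the risk (2) acquires the additional term $\kappa\sum a_{ii}^2$. Consequently the minimax value and the minimaxity of $\hat\sigma^2_m$ in Theorem 1(i) remain valid over any family of error laws that contains the normal law and has $\kappa\le0$. If the family only has $\kappa\le\kappa_0$, with $\kappa_0>0$, then $\hat\sigma_m^2$ is minimax on $\mathcal P$ within a factor $1+\kappa_0/2$.

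For a given law with $\kappa>-2$, an exact result holds among local quadratic forms. If $Af\ne0$ for some $f\in\mathcal P$, the risk is unbounded along the multiples of $f$, so only $\mathcal L_m$ need be considered. Let $Z_\kappa$ represent the trace functional on $\mathcal L_m$ in the inner product $\operatorname{tr}(AB)+\frac12\kappa\sum a_{ii}b_{ii}$. The Cauchy–Schwarz step in Theorem 1 shows that $y'Z_\kappa y/(\operatorname{tr}Z_\kappa+2)$ is the unique minimax local quadratic form on $\mathcal P$.

For $m=p$, Lemma 1 leaves only the weights of the squared divided differences to be chosen. Requiring them to equal $1/N$ gives the GSJ-estimator, as in Theorem 2 of Seifert et al.

### 4·3. *Multiple measurements and multidimensional designs*

The proof of (4) uses neither the ordering of the design nor the polynomial form of $F$. Let $F$ be any regression matrix, and replace the windows in (1) by any family of sets covering $\{1,\ldots,n\}$. Replace $\mathcal L_m$ by the space of symmetric $A$ with $AF=0$ and with $a_{ij}=0$ unless $i$ and $j$ lie in a common set.

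For normal errors and $r$ in the range of $F$, Theorem 1(i) then holds with the same proof; if $\nu=0$, the minimax risk is one. This gives the exact minimax estimator for such regression functions with tied design points, and for any prescribed configuration of neighbours in several dimensions.

## REFERENCES

ARONOW, P. M. & LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BUCKLEY, M. J., EAGLESON, G. K. & SILVERMAN, B. W. (1988). The estimation of residual variance in nonparametric regression. *Biometrika* **75**, 189–99.

DAI, W., TONG, X. & TONG, T. (2022). Optimal-$k$ difference sequence in nonparametric regression. arXiv:2211.15087.

DETTE, H., MUNK, A. & WAGNER, T. (1998). Estimating the variance in nonparametric regression: what is a reasonable choice? *J. R. Statist. Soc.* B **60**, 751–64.

EFRON, B. & STEIN, C. (1981). The jackknife estimate of variance. *Ann. Statist.* **9**, 586–96.

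GASSER, T., SROKA, L. & JENNEN-STEINMETZ, C. (1986). Residual variance and residual pattern in nonlinear regression. *Biometrika* **73**, 625–33.

GILL, R. D. & LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

HALL, P., KAY, J. W. & TITTERINGTON, D. M. (1990). Asymptotically optimal difference-based estimation of variance in nonparametric regression. *Biometrika* **77**, 521–8.

HALL, P. & MARRON, J. S. (1990). On variance estimation in nonparametric regression. *Biometrika* **77**, 415–19.

HAO, N., NIU, Y. S. & XIAO, H. (2021). Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.

HODGES, J. L. & LEHMANN, E. L. (1951). Some applications of the Cramér–Rao inequality. *Proc. 2nd Berkeley Symp.*, 13–22.

RAO, C. R. & KLEFFE, J. (1988). *Estimation of Variance Components and Applications.* Amsterdam: North-Holland.

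SEIFERT, B., GASSER, T. & WOLF, A. (1993). Nonparametric estimation of residual variance revisited. *Biometrika* **80**, 373–83.

SHEN, Y., GAO, C., WITTEN, D. & HAN, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589–618.

STEIN, C. (1964). Inadmissibility of the usual estimator for the variance of a normal distribution with unknown mean. *Ann. Inst. Statist. Math.* **16**, 155–60.

TONG, T., MA, Y. & WANG, Y. (2013). Optimal variance estimation without estimating the mean function. *Bernoulli* **19**, 1839–54.

WANG, L., BROWN, L. D., CAI, T. T. & LEVINE, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* **36**, 646–64.
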